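# Entropy Projection with Memory: Nearly Optimal On-line Regression on the Simplex for Every Instance Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider on-line linear regression with the square loss, instances in $[-1,1]^m$, labels in $[-2,2]$, and the probability simplex as the comparison class. We take the totally corrective entropy projection of Kivinen and Warmuth, replace its constraints by losses, and change the divergence: below the largest value a weight has had so far, $x\ln x$ is replaced by its Taylor parabola. This update has a log-determinant regret bound. Averaging $O(\ln T)$ copies gives a deterministic polynomial-time algorithm that is nearly optimal for every closed set of instances, without knowing the set. Its regret over $T$ adversarial trials is $O((1+TB_T)\ln(mT))$, where $B_T$ is the minimax excess risk for $T$ independent examples from the same set. With the unmodified entropy and any fixed learning rate, the regret can be larger by a power of $T$. We also show that the sequential and ordinary fat-shattering dimensions of the simplex on any such set agree up to factors polylogarithmic in $m$ and the inverse scale. The comparison with $B_T$ extends to density matrices, with $\ln^{3/2}(mT)$ in place of $\ln(mT)$.

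## 1 Introduction

Kivinen and Warmuth [KW99a] explained boosting as a sequence of projections. A booster keeps a vector $d_t$ in the probability simplex $P_m$, and each weak hypothesis supplies a vector $u_t\in[-1,1]^m$. The *corrective update* projects $d_t$ onto the hyperplane $d\cdot u_t=0$ with respect to the relative entropy $\Delta(d,d')=\sum_i d_i\ln(d_i/d'_i)$.

They proposed three variations. One can enforce all past constraints, which gives the *totally corrective update*. One can guard against noise by replacing a constraint with a loss. One can also use another Bregman divergence. They left open how much is gained by these changes. Their bound of $2\ln m/\gamma^2$ steps for satisfying a feasible system to accuracy $\gamma$ is the same for every family of vectors $u_t$. We show that the three changes together give an algorithm that adapts almost optimally to the family.

We work in the regression framework, which allows arbitrary noise. At trial $t$ the learner receives an instance $u_t\in[-1,1]^m$, predicts $\hat y_t$, and receives a label $y_t\in[-2,2]$. With $L_t(d)=\sum_{q\le t}(y_q-d\cdot u_q)^2$, its *regret* is
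$$\sum_{t=1}^T(y_t-\hat y_t)^2-\min_{d\in P_m}L_T(d).$$
The Exponentiated Gradient algorithm has regret $O(\sqrt{T\ln m})$ [KW97], and on-line ridge regression has regret $O(m\ln T)$ [Vov01, AW01]. When the instances range over the whole cube, the better of these is essentially optimal [GY14]. For a smaller set $U$ of instances, both can be far from optimal.

In Euclidean geometry the remedy is well understood. The regret of ridge regression is bounded by a log-determinant of the Gram matrix of the instances, and this quantity responds to their structure. The obstacle to a similar bound for the relative entropy is that its curvature depends on the current weights. By moving the weights, an adversary can keep presenting the learner with a new geometry.

Our idea is to make the adversary pay for this. Let $p_{t,i}$ be the largest value that the $i$th weight has had up to trial $t$. We use the update
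$$d_{t+1}=\operatorname*{argmin}_{d\in P_m}\Big(2\lambda\sum_{i=1}^m f(d_i;p_{t,i})+L_t(d)\Big),\tag{1.1}$$
where $f(x;p)$ equals $x\ln x$ for $x\ge p$ and equals the second order Taylor polynomial of $x\ln x$ at $p$ for $x\le p$. The final vector $p$ defines a single Euclidean geometry that is valid for the whole run. This geometry gets worse as $\sum_i p_i$ grows, but the regret bound also acquires the term $-\lambda\sum_i p_i$. For a suitable $\lambda$ this term pays for the growth.

To state the main result, let $R_T(U)$ be the minimax regret when the instances lie in a closed set $U\subseteq[-1,1]^m$. Let $B_T(U)$ be the minimax excess risk of a batch learner that knows $U$ and receives $T$ independent examples. We define a geometric quantity $\kappa_T(U)$ and prove that, for absolute constants $c,C>0$,
$$c\,(\kappa_T(U)-1)\le T B_T(U)\le R_T(U)\le C\,(\kappa_T(U)+1)\ln(mT).\tag{1.2}$$
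The upper bound is attained by one polynomial-time algorithm that knows only $m$ and $T$. Thus adversarial data, ignorance of $U$, and computational efficiency together cost a single logarithmic factor, apart from the additive constant.

For example, for instances of Euclidean length at most one our regret is $O(T^{1/3}\ln(mT))$. In high dimension the standard bounds for the algorithms above are of order $\sqrt T$. The change of divergence matters here: with $x\ln x$ in place of $f$ and $m=T$, update (1.1) has worst-case regret $\Omega(\sqrt T/\ln T)$ on this set for every fixed $\lambda$.

The closest general results we know are the following. Rakhlin and Sridharan [RS14] determined rates for on-line regression from sequential complexities [RST15], by methods that are not efficient in general. They observed that on-line and batch rates agree whenever the sequential and ordinary complexities do. We prove that on the simplex these complexities always agree up to logarithmic factors. Foster, Rakhlin and Sridharan [FRS17] bound regret by the empirical Rademacher complexity for many norms, but such bounds grow as $\sqrt T$ even when a single instance is repeated. In the batch setting, with a known design and Gaussian noise, Zhang [Zha13] showed that Kolmogorov widths determine the minimax risk over an $\ell_1$ ball up to a logarithmic factor. Our $\kappa_T$ is of the same kind.

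Two ingredients of our upper bound have precedents. The determinant calculation is the usual one for ridge regression [AW01, Vov01, ZK13]. Negative regret terms driven by running extrema have been used with logarithmic barriers for portfolio selection and its matrix version [LWZ18, ZAK22], and they resemble the pathwise form of Doob's $L\log L$ inequality [ABP+13].

Section 2 gives the algorithms and Section 3 the log-determinant bound. Section 4 interprets the bound geometrically. Section 5 proves (1.2) and draws consequences for mistake bounds, fat-shattering and boosting. Appendix A treats computation and the unmodified update. Appendix B treats density matrices.

## 2 The regression algorithms

Throughout, $m\ge2$, and an *instance set* is a nonempty closed subset of $[-1,1]^m$. For $p>0$ define
$$f(x;p)=\begin{cases}x\ln x,&x\ge p,\\[2pt] x\ln p+\dfrac{x^2}{2p}-\dfrac p2,&x\le p,\end{cases}$$
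and write $F_p(d)=\sum_i f(d_i;p_i)$ for a positive vector $p$. We call the numbers $p_i$ *marks*. The function $f(\cdot\,;p)$ is twice continuously differentiable, with
$$f''(x;p)=\frac1{\max\{x,p\}}.\tag{2.1}$$
Hence $F_p$ is strictly convex. We also have
$$f(x;p)\le\frac{x-p}{2}\qquad\text{for }0\le x\le1,\ 0<p\le1.\tag{2.2}$$
For $x\ge p$ this holds because $x\ln x\le0$. For $x\le p$ it holds because $x\ln p\le0$ and $x^2/p\le x$.

> **Parameter** $\lambda>0$.
>
> **Initialize** $d_1=p_1=(1/m,\dots,1/m)$.
>
> **Repeat** for $t=1,\dots,T$:
>
> - Receive $u_t$, predict $\hat y_t=d_t\cdot u_t$, and receive $y_t$.
> - Let $d_{t+1}$ minimize $2\lambda F_{p_t}(d)+L_t(d)$ over $P_m$.
> - Raise the marks: $p_{t+1,i}=\max\{p_{t,i},d_{t+1,i}\}$ for all $i$.
>
> Figure 1: The basic algorithm.

Figure 1 shows the *basic algorithm*. The *combined algorithm* removes the parameter. It runs copies with $\lambda=2^j$ for $j=0,\dots,J$, where $J=\lceil\log_2(3\sqrt T)\rceil$. It averages their weight vectors, giving a copy with past loss $L$ a weight proportional to $e^{-L/18}$ [KW99b].

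All prediction errors lie in $[-3,3]$, where $e^{-x^2/18}$ is concave. By Jensen's inequality, each trial multiplies the total weight by at most $e^{-(y_t-\hat y_t)^2/18}$. Therefore the loss of the combined algorithm exceeds that of the best copy by at most $18\ln(J+1)$.

## 3 Regret as a log-determinant

For $\nu\in P_m$ we use the covariance
$$\langle u,v\rangle_\nu=\sum_i\nu_iu_iv_i-(\nu\cdot u)(\nu\cdot v)$$
and the seminorm $\|u\|_\nu=\langle u,u\rangle_\nu^{1/2}$. Every instance has $\|u\|_\nu\le1$. Let $K_\nu$ be the $T\times T$ matrix with entries $\langle u_s,u_t\rangle_\nu$, and write $r_t=y_t-d_t\cdot u_t$.

**Theorem 1** *Run the basic algorithm on any instances and any real labels. Let $W=\sum_ip_{T+1,i}\in[1,m]$ and $\nu=p_{T+1}/W$. There are numbers $\ell_t\ge0$ such that*
$$\prod_{t=1}^T(1+\ell_t)=\det\Big(I+\frac W\lambda K_\nu\Big)\tag{3.1}$$
*and, for every $d_*\in P_m$,*
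$$\sum_{t=1}^T\frac{r_t^2}{1+\ell_t}\le L_T(d_*)+\lambda(2\ln m+1-W).\tag{3.2}$$
*If the labels lie in $[-2,2]$, the regret is at most*
$$\lambda(2\ln m+1-W)+9\ln\det\Big(I+\frac W\lambda K_\nu\Big).\tag{3.3}$$

The bound has the form familiar from ridge regression, with $\ln m$ in place of a squared Euclidean norm. The new feature is the term $-\lambda W$.

**Proof of Theorem 1** Let $\Psi_t=2\lambda F_{p_t}+L_{t-1}$ and $V_{t-1}=\Psi_t(d_t)$. We first show that $d_t$ minimizes $\Psi_t$ over $P_m$ for $1\le t\le T+1$. For $t=1$ this follows from symmetry and convexity, and $V_0=-2\lambda\ln m$.

Suppose the $i$th mark is raised at trial $t$. At the point $x=d_{t+1,i}$, both $f(x;p_{t,i})$ and $f(x;p_{t+1,i})$ have value $x\ln x$ and derivative $1+\ln x$. Thus raising the marks changes neither the value nor the gradient of the objective at $d_{t+1}$. By convexity $d_{t+1}$ minimizes $\Psi_{t+1}$, and
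$$V_t=\Psi_t(d_{t+1})+(y_t-d_{t+1}\cdot u_t)^2.\tag{3.4}$$

Put $p=p_{T+1}$. Fix $t$ and let $z=d_{t+1}-d_t$. The marks $p_t$, and all points of the segment from $d_t$ to $d_{t+1}$, are coordinatewise at most $p$. By (2.1), the Hessian of $F_{p_t}$ on this segment is at least $\operatorname{diag}(1/p_i)$. Since $\nabla\Psi_t(d_t)\cdot z\ge0$, Taylor's formula and (3.4) give
$$V_t-V_{t-1}\ge\lambda\sum_i\frac{z_i^2}{p_i}+\sum_{q<t}(z\cdot u_q)^2+(r_t-z\cdot u_t)^2.$$

Define $x_i=z_i/\sqrt{p_i}$ and $v_{q,i}=\sqrt{p_i}\,(u_{q,i}-\nu\cdot u_q)$. Because $\sum_iz_i=0$, we have $z\cdot u_q=x\cdot v_q$. Set
$$A_t=\lambda I+\sum_{q\le t}v_qv_q^{\top},\qquad \ell_t=v_t^{\top}A_{t-1}^{-1}v_t.$$
Then
$$V_t-V_{t-1}\ge x^{\top}A_{t-1}x+(r_t-x\cdot v_t)^2\ge\frac{r_t^2}{1+\ell_t}.\tag{3.5}$$
The last step is the Cauchy–Schwarz inequality applied to $|r_t|\le\sqrt{\ell_t}\,(x^{\top}A_{t-1}x)^{1/2}+|r_t-x\cdot v_t|$.

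We have $\det A_t=(1+\ell_t)\det A_{t-1}$, and the Gram matrix of $v_1,\dots,v_T$ is $WK_\nu$. This proves (3.1). By (2.2),
$$V_T\le\Psi_{T+1}(d_*)\le L_T(d_*)+\lambda(1-W).$$
Summing (3.5) now gives (3.2).

Finally, if $|y_t|\le2$, then $|r_t|\le3$ and
$$r_t^2-\frac{r_t^2}{1+\ell_t}\le\frac{9\ell_t}{1+\ell_t}\le9\ln(1+\ell_t).$$
This gives (3.3). □

## 4 Geometric interpretations of the bound

The determinant is small when the instances lie close to a subspace of low dimension. For an instance set $U$ and an integer $k\ge0$, define the *width*
$$w_k(U)=\sup_{\nu\in P_m}\ \inf_{\dim E\le k}\ \sup_{u\in U}\ \inf_{v\in E}\|u-v\|_\nu,$$
where $E$ ranges over linear subspaces of $\mathbf R^m$. Notice that $E$ may depend on $\nu$. The widths are nonincreasing in $k$ and at most one. Define
$$\kappa_T(U)=\min_{k\ge0}\big(k+w_k(U)\sqrt T\big).$$

For $u_1,\dots,u_T\in U$, any $\nu\in P_m$, and any $a>0$, we have
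$$\ln\det(I+aK_\nu)\le k\ln(1+aT)+aT\,w_k(U)^2.\tag{4.1}$$
Indeed, each of the $k$ largest eigenvalues of $K_\nu$ is at most the trace, which is at most $T$. By the variational property of principal components, the remaining eigenvalues sum to the least total squared distance of the instances from a subspace of dimension at most $k$. This is at most $Tw_k(U)^2$. Applying $\ln(1+x)\le x$ to these eigenvalues gives (4.1).

**Theorem 2** *Let the instances lie in $U$ and the labels in $[-2,2]$. If $\lambda\ge\max\{1,3w_k(U)\sqrt T\}$, then the regret of the basic algorithm is at most*
$$\lambda(2\ln m+1)+9k\ln(1+mT).$$
*The regret of the combined algorithm is $O((1+\kappa_T(U))\ln(mT))$, with an absolute constant.*

Since the combined algorithm does not know $U$, we may take $U$ to be the set of instances that actually occurred.

**Proof of Theorem 2** Substitute (4.1) with $a=W/\lambda\le m$ into (3.3). The term $9WTw_k(U)^2/\lambda$ is at most $\lambda W$, so it is cancelled by the negative term. This proves the first claim.

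For the second, let $k$ attain $\kappa_T(U)$. One of the copies has $\max\{1,3w_k\sqrt T\}\le\lambda\le1+6w_k\sqrt T$. Apply the first claim to this copy and add $18\ln(J+1)$. □

As an example, let $U$ be the unit ball of $\ell_s$, where $2\le s<\infty$. Given $\nu$, order the coordinates by decreasing weight and let $E$ be spanned by the first $k$ unit vectors. The remaining weights are at most $1/(k+1)$, so
$$\sum_{i>k}\nu_iu_i^2\le\Big(\sum_{i>k}\nu_i|u_i|^s\Big)^{2/s}\le(k+1)^{-2/s}.$$
Thus $\kappa_T(U)\le2T^{s/(2s+2)}$, which is $2T^{1/3}$ for $s=2$.

As another example, let $U\subseteq\{-1,1\}^m$ have a fixed VC dimension $v\ge1$ as a class of functions on the $m$ coordinates. By Haussler's theorem [Hau95], $U$ has an $\varepsilon$-net of size $O(\varepsilon^{-2v})$ in $L_2(\nu)$, uniformly in $\nu$. Taking the span of the net gives $w_k=O(k^{-1/(2v)})$ and $\kappa_T=O(T^{v/(2v+1)})$. For threshold vectors this recovers, up to logarithms, the rate $T^{1/3}$ that Kotłowski, Koolen and Malek [KKM16] obtained with an algorithm designed for isotonic regression.

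We next show that a large width is a real obstacle to learning. The proof combines the volume argument from restricted invertibility [BT87, NY17], an averaging argument for difference bodies [RS57], and a counting argument of Sauer–Shelah type (compare [MV03]).

**Lemma 3** *Let $k\ge1$ and $w_{k-1}(U)>w>0$, and put $\gamma=w/(6\sqrt k)$. There are $n\ge k/9$ instances $u_1,\dots,u_n\in U$ and a vector $s\in\mathbf R^n$ such that*
$$s+[-\gamma,\gamma]^n\subseteq\{(d\cdot u_1,\dots,d\cdot u_n):d\in P_m\}.$$

**Proof** Choose $\nu$ such that every subspace of dimension at most $k-1$ is at distance more than $w$ from some point of $U$. Choose $u_1,\dots,u_k\in U$ to maximize their Gram determinant for $\langle\cdot,\cdot\rangle_\nu$. Picking vectors one at a time shows that the maximum is positive. By maximality, each $u_i$ is a point of $U$ farthest from the span of the other $k-1$, so its distance from that span exceeds $w$. The dual basis $g_1,\dots,g_k$ in their span therefore satisfies
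$$\langle g_i,u_j\rangle_\nu=\delta_{ij},\qquad\|g_i\|_\nu\le1/w.$$

Let $C=\{(d\cdot u_1,\dots,d\cdot u_k):d\in P_m\}$, a compact convex set. For $a\in\mathbf R^k$ put $g=\sum_ia_ig_i$, and let $z\in\mathbf R^m$ be the coordinatewise product of $\nu$ and $g-(\nu\cdot g)\mathbf 1$. Then the coordinates of $z$ sum to zero, $z\cdot u_j=a_j$, and $\|z\|_1\le\|g\|_\nu$.

If $\|g\|_\nu\le1$, the positive and negative parts of $2z$ have equal mass, at most one. Adding the same nonnegative vector to both writes $2z$ as a difference of two points of $P_m$. Hence $2a\in C-C$.

Let $b=w/\sqrt k$ and let $a$ be uniform in the cube $Q=[-b,b]^k$. Then $\mathbf E\|g\|_\nu^2\le kb^2/(3w^2)=1/3$. By Markov's inequality, $2a\in C-C$ with probability at least $2/3$. In particular $C$ has positive volume.

Suppose $2a=c-c'$ with $c,c'\in C$. For every $x\in(c'+C)/2$, both $x$ and $x+a$ lie in $C$. Such points $x$ make up a fraction $2^{-k}$ of the volume of $C$. Averaging over $a\in Q$ and $x\in C$, we find a point $x$ with
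$$\operatorname{vol}(C\cap(x+Q))\ge\tfrac23\,2^{-k}\operatorname{vol}Q.$$
Divide $x+Q$ into $6^k$ equal cubes and select the point with the same uniformly random offset in each. The expected number of selected points in $C$ is at least $\frac23 3^k\ge2^k$. Thus some grid with six values per coordinate and spacing $b/3$ has a subset $S\subseteq C$ of size at least $2^k$.

A *box* consists of a set $I$ of coordinates, possibly empty, and two distinct grid values for each $i\in I$. A set of grid points *realizes* the box if its projection onto $I$ contains all $2^{|I|}$ corners. We claim that every set $S$ of grid points realizes at least $|S|$ boxes.

The claim is clear for $k=0$. For the induction step, split $S$ into slices according to the last coordinate. A box on the other coordinates that is realized by exactly $r\ge1$ slices gives $1+\binom r2\ge r$ boxes realized by $S$, namely itself and one extension for each pair of these slices. Summing over boxes proves the claim.

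Let $n$ be the largest dimension of a box realized by our set $S$. Then
$$2^k\le\sum_{j\le n}\binom kj15^j\le60^n\Big(\frac54\Big)^k.$$
Since $(8/5)^9>60$, we get $n\ge k/9$. The sides of this box have length at least $b/3=2\gamma$. By convexity, the projection of $C$ onto its coordinates contains the whole box. □

## 5 Comparison with the batch framework

A batch learner receives $T$ independent examples from a distribution on $U\times[-2,2]$ and outputs any function $h:U\to\mathbf R$. Its *excess risk* is
$$\mathbf E(y-h(u))^2-\min_{d\in P_m}\mathbf E(y-d\cdot u)^2,$$
where the first expectation includes the training sample. Let $B_T(U)$ be the infimum over possibly randomized learners of the supremum of this quantity over finitely supported distributions. Let $R_T(U)$ be the infimum over deterministic on-line algorithms of the worst-case regret on $U\times[-2,2]$. In both definitions the learner may know $U$, use unlimited computation, and make nonlinear predictions.

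**Theorem 4** *There is an absolute constant $C$ such that for every instance set $U$ and every $T\ge1$,*
$$\frac{\kappa_T(U)-1}{1152}\le TB_T(U)\le R_T(U)\le C(1+\kappa_T(U))\ln(mT).$$
*The combined algorithm attains the last bound. In particular, its regret is $O((1+TB_T(U))\ln(mT))$.*

A logarithmic gap cannot be avoided. For $m=2$ and the single instance $(1,-1)$, the clipped sample mean gives $TB_T=O(1)$, whereas $R_T=\Omega(\ln T)$ [Vov01].

**Proof of Theorem 4** The last inequality is Theorem 2. The middle one is the usual conversion: run an on-line algorithm on the sample and output the average of its $T$ predictors. Each predictor is independent of the example on which it is tested. By convexity, $T$ times the excess risk is at most the expected regret.

For the first inequality we may assume $w_0\sqrt T\ge1$, since otherwise $\kappa_T<1$. Let $k\ge1$ be the largest integer with $w_{k-1}\sqrt T\ge k$. Then $k\le\sqrt T$ and $\kappa_T\le k+w_k\sqrt T<2k+1$. Lemma 3 with $w=k/(2\sqrt T)$ gives $n\ge k/9$ instances and a cube with center $s\in[-1,1]^n$ and half-width $\gamma=\frac1{12}\sqrt{k/T}$.

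Draw $\sigma\in\{-1,1\}^n$ uniformly. To generate an example, choose $i$ uniformly, present $u_i$, and choose the label from $\{s_i-1,s_i+1\}$ with mean $s_i+\gamma\sigma_i$. Some $d\in P_m$ attains all these means. The excess risk is therefore
$$\frac1n\sum_{i=1}^n\mathbf E\,(h(u_i)-s_i-\gamma\sigma_i)^2.$$

For two sign vectors that differ in one coordinate, the relative entropy between the laws of the sample is
$$\frac Tn\,\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac{3T\gamma^2}{n}<\frac12.$$
By Pinsker's inequality their total variation distance is at most $1/2$. Hence for each $i$ the event $\sigma_i(h(u_i)-s_i)\le0$ has probability at least $1/4$, and on this event the squared error is at least $\gamma^2$. Thus $TB_T\ge T\gamma^2/4=k/576$. □

The same comparison holds for the combinatorial dimensions of the two frameworks. Let $\operatorname{fat}_\gamma(U)$ be the largest $n$ for which there are $u_1,\dots,u_n\in U$ and thresholds $s_i$ with the following property: for every sign vector $\sigma$, some $d\in P_m$ has $\sigma_i(d\cdot u_i-s_i)\ge\gamma$ for all $i$.

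For the sequential version [RST15], consider complete binary trees with a pair $(u,s)\in U\times\mathbf R$ at each internal node and a vector $d\in P_m$ at each leaf. We require $d\cdot u\ge s+\gamma$ for all leaves below one child of the node, and $d\cdot u\le s-\gamma$ for all leaves below the other. Let $\operatorname{sfat}_\gamma(U)$ be the largest depth of such a tree. Clearly $\operatorname{fat}_\gamma\le\operatorname{sfat}_\gamma$.

Call a trial a *mistake* if $|r_t|\ge\gamma$. The *conservative* version of the basic algorithm discards all other trials.

**Theorem 5** *Let $U$ be an instance set and $0<\gamma\le1$. There are $\lambda>0$ and an integer*
$$M=O\big((1+\operatorname{fat}_\gamma(U))(\ln^2m+\ln(1/\gamma))\big),$$
*both depending only on $m$, $\gamma$ and $\operatorname{fat}_\gamma(U)$, with the following property. If the instances lie in $U$ and some $d_*\in P_m$ satisfies $|y_t-d_*\cdot u_t|\le\gamma/2$ for all $t$, then the conservative algorithm makes fewer than $M$ mistakes. Further,*
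$$\operatorname{sfat}_\gamma(U)\le3M\ln(12/\gamma).$$

Some dependence on $m$ is necessary. For threshold vectors $\operatorname{fat}_\gamma=O(1/\gamma)$, while binary search gives $\operatorname{sfat}_\gamma\ge\lfloor\log_2m\rfloor$.

**Proof of Theorem 5** Put $k=9(1+\operatorname{fat}_\gamma(U))$. Lemma 3 implies $w_k\le w_{k-1}\le6\gamma\sqrt k$. For an integer $N$ to be chosen, let $M=kN^2$ and $\lambda=6\gamma^2kN$.

Suppose $M$ mistakes occur, and apply Theorem 1 to these $M$ trials. We have $r_t^2\ge\gamma^2$, $L_M(d_*)\le M\gamma^2/4$, and $1/(1+\ell_t)\ge1-\ln(1+\ell_t)$. Thus (3.1), (3.2) and (4.1) give
$$\frac34M\le\frac\lambda{\gamma^2}(2\ln m+1-W)+k\ln\Big(1+\frac{mM}\lambda\Big)+\frac{WMw_k^2}{\lambda}.$$
The last term is at most $6WkN=W\lambda/\gamma^2$. Dividing by $k$, we get
$$\frac34N^2\le6N(2\ln m+1)+\ln\frac m{\gamma^2}+\frac N6.$$
This is false for $N=\lceil C(\ln m+\sqrt{\ln(1/\gamma)})\rceil$ with a large absolute constant $C$. The mistake bound follows.

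Now take a tree of depth $n$ as above. We walk down from the root, keeping a nonempty set $S$ of leaves below the current node. Initially $S$ contains all $2^n$ leaves. At a node $(u,s)$, suppose the current weight vector of the algorithm predicts at most $s$ on $u$; the other case is symmetric. Call the child with values at least $s+\gamma$ the *far* child.

If less than a quarter of $S$ lies below the far child, move to the other child and restrict $S$ accordingly, without presenting an example. Otherwise, cover $[s+\gamma,1]$ by at most $3/\gamma$ intervals of length $\gamma$ with midpoints at least $s+\gamma$. Some interval contains the values $d\cdot u$ of at least a fraction $\gamma/12$ of $S$. Keep these leaves, move to the far child, and present $u$ with the midpoint as its label. This trial is a mistake.

At the end a single leaf remains, and its vector fits all presented labels to within $\gamma/2$. So fewer than $M$ examples were presented, and $1\ge2^n(3/4)^n(\gamma/12)^M$. This gives $n\le3M\ln(12/\gamma)$. □

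Theorem 5 also applies to boosting. Let $U$ be the set of vectors that the weak learner can return, and suppose it always achieves $d_t\cdot u_t\ge\gamma$. Use the label $0$ in every round, so that every round is a mistake. After $M$ rounds no distribution satisfies $|d\cdot u_t|\le\gamma/2$ for all $t$. By the minimax theorem there are weights with $\sum_t|\alpha_t|\le1$ and $\sum_t\alpha_tu_{t,i}>\gamma/2$ for every example $i$. Thus $M$ takes the place of the usual $O(\ln m/\gamma^2)$ rounds. Related gains from a simple class are known for boosting with other aggregation rules [AGHM23] and for the orthogonal greedy algorithm in Hilbert space [LS24].

## 6 Conclusions

A totally corrective update with losses in place of constraints becomes nearly optimal for every instance set once the entropy is modified below the past maxima of the weights. As a result, on-line regression on the simplex with the square loss is at most logarithmically harder than batch regression.

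We have not determined the exact dependence on $\ln m$. On the whole cube, for example, Theorem 2 gives $\sqrt T\ln m$ where $\sqrt{T\ln m}$ is possible. Our lower bound uses the room for noise given by labels in $[-2,2]$, and narrower label ranges may behave differently. It would also be useful to obtain the same guarantee without solving a convex program at every trial.

## A More on the updates

### A.1 Computing the modified update

The proof of Theorem 1 uses the optimality of $d_{t+1}$ only through the first order condition. Suppose we compute a point $d_{t+1}\in P_m$ with
$$\nabla(2\lambda F_{p_t}+L_t)(d_{t+1})\cdot(d-d_{t+1})\ge-1/T\qquad\text{for all }d\in P_m,\tag{A.1}$$
and raise the marks using this point. Raising the marks still preserves the value and the gradient. The condition is used $T$ times, so the bounds (3.2) and (3.3) increase by at most one.

The eigenvalues of the Hessian of the objective lie in $[2\lambda,2m(\lambda+T)]$ on $P_m$. For $\lambda\ge1$, projected gradient descent therefore comes within distance $\delta$ of the minimizer in $O(mT\ln(2/\delta))$ steps. The combined algorithm has $1\le\lambda\le6\sqrt T$, so the gradient and the Hessian are polynomially bounded, and an inverse polynomial $\delta$ ensures (A.1). Hence it needs a number of arithmetic operations polynomial in $m$ and $T$.

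### A.2 The unmodified update

Consider the algorithm that starts from the uniform vector $d_1$ and lets $d_{t+1}$ minimize $\Phi_t(d)=2\lambda\Delta(d,d_1)+L_t(d)$ over $P_m$.

**Theorem 6** *Let $m=T\ge16$. For every fixed $\lambda>0$ there is a sequence of unit vectors $e_j$ with labels in $[-2,2]$ on which this algorithm has regret at least $\sqrt T/(128\ln T)$.*

On all such sequences the combined algorithm has regret $O(T^{1/3}\ln T)$, and so does the basic algorithm with $\lambda=3T^{1/3}$.

**Proof of Theorem 6** Put $\delta_t=\Phi_t(d_t)-\Phi_t(d_{t+1})\ge0$. Since $\Phi_t(d_t)=\min\Phi_{t-1}+r_t^2$, the regret equals
$$(\min\Phi_T-\min L_T)+\sum_t\delta_t,$$
and both terms are nonnegative.

Suppose first that $\lambda\ge\sqrt T/\ln T$. Present $(e_1,1)$ at every trial. Then $\min L_T=0$, and Pinsker's inequality gives
$$\min\Phi_T\ge\min_{0\le x\le1}\big(4\lambda(x-1/m)^2+T(1-x)^2\big)\ge\min\{\lambda,T\}/4.$$

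Otherwise let $n=\lceil\lambda\ln T\rceil\le2\sqrt T$. In phase $j$, present $(e_j,2)$ for $n$ trials and then $(e_j,-2)$ for $n$ trials. There is room for $\lfloor T/(2n)\rfloor\ge\sqrt T/8$ phases, and we fill any remaining trials with $(e_1,0)$.

At the start of phase $j$, the coordinates $j,\dots,m$ have equal weights. Since $j\le m/2$, the $j$th weight is at most $2/m\le1/4$. In the middle of the phase the loss is $n(d_j-2)^2+\sum_{i<j}2nd_i^2$ plus a constant. The minimizer is interior, and equating partial derivatives gives $\ln(d_j/d_i)\ge n/\lambda\ge\ln m$ for all $i\ne j$. So the $j$th weight is then at least $1/2$.

In phase $j$, first order optimality and Pinsker's inequality give
$$\delta_t\ge2\lambda\Delta(d_t,d_{t+1})+(d_{t,j}-d_{t+1,j})^2\ge(4\lambda+1)(d_{t,j}-d_{t+1,j})^2.$$
By the Cauchy–Schwarz inequality, each phase contributes at least $(4\lambda+1)/(16n)\ge1/(16\ln T)$. Summing over the phases completes the proof. □

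## B The quantum relative entropy

Let the comparison class now be the set $D_m$ of $m\times m$ density matrices, as in [TRW05, ACH+18]. An instance is a Hermitian matrix $X$ of operator norm at most one, and $\rho\in D_m$ predicts $\operatorname{tr}\rho X$. For $\nu\in D_m$ put
$$\langle X,Y\rangle_\nu=\operatorname{Re}\operatorname{tr}\nu XY-(\operatorname{tr}\nu X)(\operatorname{tr}\nu Y),$$
and define $L_t$, $K_\nu$, $w_k$, $\kappa_T$ and $B_T$ as before. The divergence is $\Delta(\rho',\rho)=\operatorname{tr}\rho'(\ln\rho'-\ln\rho)$.

Two matrices need not have a least upper bound, so we choose the marks by a saddle point. Define
$$H_t(\rho,Q)=2\lambda(\operatorname{tr}\rho\ln\rho+\operatorname{tr}\rho\ln Q-\operatorname{tr}Q)+L_t(\rho).$$
Start with $\rho_1=Q_1=I/m$. Let $(\rho_{t+1},Q_{t+1})$ be a saddle point of $H_t$, minimizing over $\rho\in D_m$ and maximizing over $Q\succeq Q_t$.

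Such a point exists. The function is continuous, convex in $\rho$, and concave in $Q$ by operator concavity of the logarithm. It also tends to $-\infty$, uniformly in $\rho$, as $\operatorname{tr}Q\to\infty$. Each $\rho_t$ is positive definite, because the entropy has infinite slope at the boundary.

**Theorem 7** *Let $U$ be a nonempty closed set of matrix instances, let the labels lie in $[-2,2]$, and put $\beta=\ln(9m(T+1))$. If $\lambda\ge\max\{1,3w_k(U)\sqrt{\beta T}\}$, then the regret of this algorithm against $D_m$ is at most*
$$\lambda(4\ln m+2)+9k\ln(1+\beta T(T+1)).$$
*Averaging copies with $\lambda=2^j$, $0\le j\le\lceil\log_2(3\sqrt{\beta T})\rceil$, gives regret $O((1+TB_T(U))\ln^{3/2}(mT))$ without knowledge of $U$.*

**Proof** We first show that the marks dominate the weights. Write $\rho=\rho_{t+1}$ and $Q=Q_{t+1}$. The gradient of $\operatorname{tr}\rho\ln Q$ with respect to $Q$ is
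$$G=\int_0^\infty(Q+\tau I)^{-1}\rho\,(Q+\tau I)^{-1}d\tau\succeq0,$$
and $\operatorname{tr}GQ=1$. Every positive semidefinite direction is feasible at $Q$, so $G\preceq I$. Both directions $\pm(Q-Q_t)$ are feasible, so
$$\operatorname{tr}(Q-Q_t)=\operatorname{tr}G(Q-Q_t)\le1.$$
Hence all marks have trace at most $T+1$ and spectrum in $[1/m,T+1]$.

Put $a=1/(3m)$ and $b=3(T+1)$, so that $\beta=\ln(b/a)$. For $x\in[1/m,T+1]$,
$$g(x):=\int_a^b\frac{d\tau}{\sqrt\tau\,(x+\tau)}=\frac2{\sqrt x}\Big(\arctan\sqrt{\tfrac bx}-\arctan\sqrt{\tfrac ax}\Big)\ge\frac{\pi}{3\sqrt x}\ge\frac1{\sqrt x}.$$
For any vector $v$, the Cauchy–Schwarz inequality gives
$$\|\rho^{1/2}g(Q)v\|^2\le\beta\int_a^b\|\rho^{1/2}(Q+\tau I)^{-1}v\|^2d\tau\le\beta\,v^*Gv\le\beta\|v\|^2.$$
Therefore $\rho\preceq\beta g(Q)^{-2}\preceq\beta Q$. With $S=\beta Q_{T+1}$, we conclude that $\rho_t\preceq S$ for all $t\le T+1$.

Next fix $t$, and let $Z=\rho_{t+1}-\rho_t$ and $\rho(s)=\rho_t+sZ$. Work in an eigenbasis of $\rho(s)$, with eigenvalues $a_i$. The second derivative of $\operatorname{tr}\rho(s)\ln\rho(s)$ is
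$$h(s)=\sum_{i,j}|Z_{ij}|^2\,\frac{\ln a_i-\ln a_j}{a_i-a_j}\ge\sum_{i,j}\frac{2|Z_{ij}|^2}{a_i+a_j},$$
where the quotient means $1/a_i$ if $a_i=a_j$. The inequality holds because the logarithmic mean is at most the arithmetic mean. For Hermitian $X$ and $0\le s\le1$, the Cauchy–Schwarz inequality now gives
$$(\operatorname{tr}ZX)^2\le h(s)\operatorname{tr}\rho(s)X^2\le h(s)\operatorname{tr}SX^2.$$
Since $\Delta(\rho_{t+1},\rho_t)=\int_0^1(1-s)h(s)\,ds$, we obtain
$$(\operatorname{tr}ZX)^2\le2\Delta(\rho_{t+1},\rho_t)\operatorname{tr}SX^2.$$
Give the Hermitian matrices the inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}SXY$. The functional $X\mapsto\operatorname{tr}ZX$ is then represented by an element $x$ with $\|x\|^2\le2\Delta(\rho_{t+1},\rho_t)$.

Let $W=\operatorname{tr}Q_{T+1}$, $\nu=Q_{T+1}/W$, and $v_q=X_q-(\operatorname{tr}\nu X_q)I$. The Gram matrix of the $v_q$ is $\beta WK_\nu$, and $\operatorname{tr}ZX_q=\langle x,v_q\rangle$ because $\operatorname{tr}Z=0$.

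Put $V_t=H_t(\rho_{t+1},Q_{t+1})$. By the saddle point property, $V_t\ge H_t(\rho_{t+1},Q_t)$, and $\rho_t$ minimizes $H_{t-1}(\cdot,Q_t)$. Hence
$$V_t-V_{t-1}\ge\lambda\|x\|^2+\sum_{q<t}\langle x,v_q\rangle^2+(r_t-\langle x,v_t\rangle)^2.$$
This is the first inequality of (3.5). Also $V_0=-2\lambda(2\ln m+1)$, and for every $\rho_*\in D_m$,
$$V_T\le L_T(\rho_*)+2\lambda(\ln W-W)\le L_T(\rho_*)-\lambda W.$$
The rest of the proof of Theorem 1 bounds the regret by
$$\lambda(4\ln m+2-W)+9\ln\det\Big(I+\frac{\beta W}\lambda K_\nu\Big).$$
Inequality (4.1) and $W\le T+1$ give the first claim. As in Theorem 2, averaging the copies gives regret $O((1+\kappa_T(U))\ln^{3/2}(mT))$.

It remains to check Lemma 3 for matrices. Only the definition of $z$ changes. For Hermitian $g$ put $\bar g=g-(\operatorname{tr}\nu g)I$ and $z=(\nu\bar g+\bar g\nu)/2$. Then $\operatorname{tr}z=0$ and $\operatorname{tr}zX=\langle g,X\rangle_\nu$. Hölder's inequality for Schatten norms gives
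$$\|z\|_1\le\|\nu^{1/2}\|_2\,\|\nu^{1/2}\bar g\|_2=\|g\|_\nu.$$
So $2z$ is a difference of two density matrices whenever $\|g\|_\nu\le1$. The remainder of the lemma and the lower bound in Theorem 4 apply unchanged, and give $\kappa_T(U)\le1+1152\,TB_T(U)$. □
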